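# Agent Failures and Private Values in All-Pay Auctions: One Value Is Easy, Two Are PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

When the bidders in an all-pay auction share a value for the item and fail to participate independently, the equilibrium has a closed form. We ask what remains of this when their values differ. We keep the standard rules: any nonnegative bid is allowed, participants pay their bids, and ties are broken uniformly.

If every bidder has one known value, we compute an $\varepsilon$-equilibrium in time polynomial in the input size and $1/\varepsilon$. If a bidder may have one of two privately known values, drawn independently, finding an $\varepsilon$-equilibrium is PPAD-complete, where the number of bidders $n$ is part of the input and $\varepsilon$ is inverse polynomial. Hardness holds even when all values are within $n^{-c}$ of $1$, for any fixed $c$, and even when only the bidders' profits are requested. It extends to the classical independent private values all-pay auction, without failures, with at most three values per bidder.

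## 1 Introduction

Programmers entering a crowdsourcing contest, firms racing for a patent and lobbyists seeking a contract spend their effort whether or not they win. The all-pay auction is the basic model of such competition. To use it for prediction, we must be able to find an equilibrium from a description of the competitors.

Lewenberg et al. (2017) did this for any number of bidders who value the item equally but may fail to show up, each with a different probability. Their formulas give the bids and the profits. They proposed two further directions: heterogeneous valuations, and failures that occur after bidding. Behind the first lies a broader question. Can all-pay auctions with many asymmetric bidders and independent private information be solved by any efficient method?

We show that the answer depends on whether participation is a bidder's only private information.

- With one known value per bidder, there is a fully polynomial-time approximation scheme (Theorem 1). It also covers failures after bidding.
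- With at most two possible values per bidder, finding an equilibrium to inverse-polynomial accuracy is PPAD-complete when the number of bidders is part of the input (Theorem 2). It is therefore as hard as solving an arbitrary bimatrix game.

The auction gives a reduction little to work with. There is one item, everyone competes with everyone, and all bids are available to all bidders at the same price. Our hard instances are moreover small perturbations of the auctions solved by Lewenberg et al. We use their equilibrium as an amplifier: it turns tiny differences in profit, created among the high bids, into decisive differences among the low bids.

Section 2 reviews related work and Section 3 presents the model. Section 4 treats known values, and Section 5 treats two possible values. The analysis of the hard instances is in the appendix.

## 2 Related Work

Hillman and Riley (1989) and Baye et al. (1996) analyzed all-pay auctions with complete information, and Siegel (2009) gave a formula for equilibrium profits in a wide class of complete-information contests. With private values, the two-bidder case was solved by Amann and Leininger (1996) for continuous distributions and by Siegel (2014) for finite ones. Ding (2026) gives an explicit two-bidder solution without regularity assumptions. For three or more heterogeneous bidders, Parreiras and Rubinchik (2010) showed that a bidder's effort can jump, leaving a gap in its bids. Our reduction stores its variables in such gaps.

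On the computational side, Goldberg et al. (2013) gave algorithms for contests with finitely many effort levels. Bichler et al. (2026) proved PPAD-completeness for Tullock contests with player-specific finite menus and cost tables. They too encode a symmetric matrix game in small probabilities. For first-price auctions with finite bid sets, PPAD-hardness is known with subjective priors (Filos-Ratsikas et al., 2023), with a nonstandard tie-breaking rule (Chen and Peng, 2023), and with correlated priors (Chen et al., 2026). These reductions control the interaction through menus, costs, beliefs, ties or correlation. None of those is available here, and we know of no earlier hardness result for the all-pay auction with continuous bids and independent values.

## 3 Model

There are $n\ge2$ bidders. Bidder $i$ fails with probability $q_i$. Otherwise it privately learns a value, drawn from a finite distribution on $(0,2]$, and submits a bid in $[0,\infty)$. All draws are independent and all distributions are common knowledge. Participants pay their bids, and the item goes to a highest bidder, chosen uniformly. A *type* is a bidder together with one of its values. A profile assigns a bid distribution to each type.

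Let $G_i(b)$ be the probability that $i$ fails or bids at most $b$, and put
$$w_i(b)=\prod_{j\ne i}G_j(b),\qquad W(b)=\prod_jG_j(b).$$
A bid $b$ wins with probability between $w_i(b-)$ and $\frac12(w_i(b-)+w_i(b))$. The supremum of the profits available to a type $\tau$ of bidder $i$, with value $v_\tau$, is therefore
$$u_\tau=\max_{b\ge0}\,\bigl(v_\tau w_i(b)-b\bigr).$$

A profile is an *$\varepsilon$-equilibrium* if no bidder can increase its ex ante expected profit by more than $\varepsilon$. In the computational problem the data are rational, $1/\varepsilon$ is given in unary, and the output is a finitely supported profile.

### 3.1 Auctions with a Common Value

Suppose that all values are $1$, bidder $1$ is the most reliable, and $q_i>0$ for $i\ne1$. Lewenberg et al. (2017) show that every participant earns $\lambda=\prod_{i\ne1}q_i$. In the coordinate $z=b+\lambda\in(\lambda,1]$, their equilibrium is
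$$G_i=\max(q_i,\ell),\qquad\text{where }\ \prod_{i\ne1}\max(q_i,\ell)=z. \tag{1}$$
Bidders thus enter one after another as $z$ grows. The function $W=\ell z$ is convex between entry points and has a concave corner at each of them.

## 4 Every Bidder with Own Known Value

**Theorem 1.** *If every bidder has a single value, an $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $1/\varepsilon$. Every bid it uses is within $\varepsilon$ of a best response, given participation.*

Order the bidders so that $v_1\ge\dots\ge v_n$. Let $\gamma=\varepsilon/(4n+3)$ and $g=1+\gamma$. Replace each $q_i$ by a number $g^{-N_i}$ within $\gamma$ of it, where $N_i$ is a positive integer of size $O(\gamma^{-1}\log\gamma^{-1})$. Put $N=\sum_iN_i$.

Divide the participation probability of bidder $i$ into *slices* $(i,k)$, $1\le k\le N_i$, of probability $g^{1-k}-g^{-k}$. Given an offset $U_i$, the *offer* of slice $(i,k)$ at *level* $R\in\{1,\dots,N\}$ is
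$$o(i,k,R)=v_ig^{k-R}-U_i.$$
We also use this formula for $k=0$, although there is no such slice.

**Algorithm 1.**

1. Set $U_1=0$ and $R_1=0$. Let $P_i(R)$ denote the $R$-th smallest offer at level $R$ among the slices of bidders $j\le i$ with $R_j<R$. It is $+\infty$ if there are fewer than $R$ such slices.
2. For $i=2,\dots,n$, set $U_i=\max_R\,(v_ig^{-R}-P_{i-1}(R))$, and let $R_i$ be the largest maximizer.
3. For $R=N,N-1,\dots,1$, remove a remaining slice with the highest offer at level $R$. Call this offer $\pi(R)$, and assign the slice the bid $b(R)=\pi(R)-\pi(N)+\gamma(N-R)/N$.

*Proof of Theorem 1.* The algorithm performs polynomially many operations on rationals of polynomial length. We first show, by induction on $i$, that
$$P_i(R)\ge o(j,0,R)\quad\text{for all }j\le i,\text{ strictly if }R>R_j. \tag{2}$$
This is clear for $i=1$. For $j<i$, induction gives $o(j,0,R_i)\le P_{i-1}(R_i)=o(i,0,R_i)$. Since $v_j\ge v_i$, it follows that $U_j\ge U_i$, and that $o(j,0,R)\le o(i,0,R)$ for $R\ge R_i$. If the $R$ lowest slices defining $P_i(R)$ include a slice of $i$, then $R>R_i$ and $P_i(R)>o(i,0,R)$, which gives (2). Otherwise $P_i(R)=P_{i-1}(R)$, and (2) follows from induction and the choice of $U_i$ and $R_i$.

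Next we show, by downward induction on $R$, that the $R$ slices remaining at level $R$ belong to bidders $j$ with $R_j<R$. This holds at $R=N$, since $R_j\le N_1+\dots+N_{j-1}$. The inductive step needs an argument only when $R=R_i$ for some $i$.

Let $S$ consist of the $R$ lowest slices defining $P_{i-1}(R)$. For $(j,k)\in S$, the difference $o(j,k,R')-o(i,0,R')$ is affine in $g^{-R'}$. It is nonpositive at $g^{-R}$, and also at $0$ because $U_j\ge U_i$. Hence it is nonpositive for all $R'>R$. At those levels, induction and (2) give $\pi(R')\ge P_n(R')>o(i,0,R')$. No slice of $S$ has therefore been removed, so the remaining set is $S$, as required.

Let $k_j(R)$ be the number of slices of $j$ remaining at level $R$. Each bidder's slices are removed in decreasing order of $k$, and $\pi(R)\ge P_n(R)$. By (2),
$$\pi(R)=\max_j\,\bigl(v_jg^{k_j(R)-R}-U_j\bigr),$$
where the maximum includes bidders with no slices left. As $R$ falls, no exponent $k_j(R)-R$ decreases, so the assigned bids strictly increase.

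If $b(R)$ is assigned to $j$, it wins with probability $g^{k_j(R)-R}$ and earns at least $U_j+\pi(N)-\gamma$. For an arbitrary bid $b$, let $b(R)$ be the largest assigned bid not exceeding it. Then $b$ wins with probability at most $g\cdot g^{k_j(R)-R}$ and earns at most $U_j+\pi(N)+2\gamma$. Restoring the original $q_i$ changes each profit by at most $2n\gamma$, so the total regret is at most $\varepsilon$. ∎

Suppose that, in addition, a bid paid by $i$ reaches the auctioneer only with probability $s_i>0$, independently of everything else. The incentives are those of a bidder with value $s_iv_i$ and participation probability $s_i(1-q_i)$. Theorem 1 therefore covers failures after bidding.

## 5 Bidders with Two Possible Values

**Theorem 2.** *Computing an $\varepsilon$-equilibrium, with $n$ part of the input and $1/\varepsilon$ in unary, is PPAD-complete. For every fixed $c>0$, it is PPAD-hard for some $\varepsilon=n^{-O(1)}$ even if each bidder has at most two values and all values are within $n^{-c}$ of $1$. Under the same restrictions, it is PPAD-hard to find the types' expected profits in some $\varepsilon$-equilibrium to within $\varepsilon$.*

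We reduce from the following problem. Given a cost matrix $C\in[0,1]^{d\times d}$, find a probability vector $x$ with
$$x^{\top}Cx\le\min_k(Cx)_k+1/d. \tag{3}$$
Chen et al. (2009) proved that finding an approximate Nash equilibrium of a bimatrix game is PPAD-hard at every fixed inverse-polynomial accuracy. The standard symmetrization (Griesmer et al., 1963) replaces payoff matrices $X,Y$ with entries in $[1,2]$ by $\left(\begin{smallmatrix}0&X\\Y^\top&0\end{smallmatrix}\right)$, and loses only a constant factor in accuracy. Hence (3) is PPAD-hard.

### 5.1 The Auction

The construction has three special kinds of bidders. A *chooser* $D_k$ normally bids high, but is almost indifferent to one very low bid, at the corner where its *marker* enters. The mass it moves there, roughly $e_k$, represents $x_k$. Moving this mass shifts the bids at which the two-valued *relays* pass from their low value to their high value. If those values differ by about $h$, the low type's profit changes by about $he_k$. The corners lie where winning probabilities are about $h^2$, so there the relative change is about $e_k/h$. This outweighs every direct effect of $e_k$, and we choose the relays' values to make it represent $C$.

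**Parameters.** For a large constant $K$, put
$$\nu=\lceil K\ln d\rceil,\quad h=e^{-\nu/2},\quad m=d^3,\quad n=m\nu,\quad \omega=\frac1{4m^2}.$$
We write $O^*(X)$ for a quantity of absolute value at most $d^{O(1)}X$, and $\Omega^*(X)$ for one that is at least $d^{-O(1)}X$. The hidden exponents never depend on $K$. We fix $K$ large compared with all of them, so that each $O^*(h^{1/2})$ below is smaller than each $\Omega^*(1)$. We then assume $d$ is large, solving smaller instances by enumeration.

**Bidders.** There are *ordinary* bidders $1,\dots,n-d$ and choosers $D_1,\dots,D_d$. Set
$$\theta_i=\frac1n+\frac1{m-1}+(m-i)\omega\qquad(2\le i\le m),$$
with $\theta_1=\theta_2$, and $\theta_i=\theta_m$ for $m<i\le n-d$. For $j,k,r\in\{1,\dots,d\}$, marker $k$ is the ordinary bidder $i_k=m-k(d+1)$, and relay $(j,r)$ is the ordinary bidder $i_j-r$. Put
$$\varphi_k=\theta_{i_k}-\frac1{i_k-1},\qquad \beta_k=\exp\Bigl(-(n-d-1)\varphi_k-\sum_l\min(\varphi_k,\varphi_l)\Bigr).$$
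Since $\varphi_k=\frac1n-(m-i_k)\bigl(\frac1{(m-1)(i_k-1)}-\omega\bigr)$, the $\varphi_k$ are $(1-o(1))/n$ and decrease with gaps $\Omega^*(1)$. So the $\beta_k$ are $e^{-1}+o(1)$ and increase with gaps $\Omega^*(1)$. Let $\beta_0=1/3$ and $\rho_r=(\beta_{r-1}+\beta_r)/2$.

**Values and failure probabilities.** Define $M_{kl}=(d+1-k)(C_{kl}+3dl)$, with $M_{kl}=0$ when $k=d+1$ or $l=0$. Let
$$B_{jr}=M_{jr}-M_{j+1,r}-M_{j,r-1}+M_{j+1,r-1}.$$
Then
$$d\le B_{jr}\le5d,\qquad \sum_{j\ge k}\sum_{r\le l}B_{jr}=M_{kl}. \tag{4}$$
For the relay $i=(j,r)$, put
$$\rho(i)=\rho_r,\qquad\Delta_i=hB_{jr}/\rho_r,\qquad c_i=1+\Delta_i(1-\rho_r).$$
Its low value is $1/c_i$ and its high value is $1/(c_i-\Delta_i)$. Every other ordinary bidder has value $1$ and $c_i=1$. The failure probabilities are $q_i=e^{-\theta_i}/c_i$ and $q_{D_k}=e^{-\varphi_k}$. Define
$$\zeta_i=\prod_{j=2}^{n-d}\max\bigl(q_j,e^{-\theta_i}/c_j\bigr)\prod_kq_{D_k},\qquad \alpha_k=\zeta_{i_k},\qquad\sigma_k=\alpha_k+(d+1-k)h^4.$$
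Chooser $D_k$ has the single value $1/(1+\xi_k)$, where
$$\xi_k=\frac{\sigma_k}{1-\sigma_k}\bigl(1-e^{-1/(i_k-1)}\bigr).$$

**The reference profile.** It remains to divide each relay's participation probability between its two values. We do so using a perturbation of (1).

Call every type other than a relay's low type a *top type*. Put $u^0_\tau=v_\tau-1$ for top types and $u^0_\tau=0$ for low types. Let $L^0_\tau(z)=(z+u^0_\tau)/v_\tau$, and let $y_i^0$ be the minimum of these lines over the types of $i$. The lines of top types pass through $(1,1)$. A relay's low line minus its high line equals $\Delta_i(z-\rho(i))$.

Let $\lambda_0=\prod_{i\ne1}q_i=\zeta_1$. For $z\in[\lambda_0,1]$, set
$$G_i^0(z)=\max\bigl(q_i,\ \ell z/y_i^0(z)\bigr),$$
except that $G^0_{D_k}(z)=q_{D_k}$ for $z\le1/4$. Here $\ell=\ell(z)\ge q_1$ is the unique solution of $\prod_{i\ne1}G_i^0(z)=z$. Thus $W^0(z):=\prod_iG_i^0(z)=\ell z$. For $z\ge1$, set $G_i^0=W^0=1$.

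Relay $i$ has its high value with unconditional probability $1-Q_i$ and its low value with probability $Q_i-q_i$, where $Q_i=G_i^0(\rho(i))$.

### 5.2 Profits

Every sufficiently accurate equilibrium of this auction encodes a solution of (3), which can be read from the profits.

**Theorem 3.** *For every $h^{22}$-equilibrium of the auction there is a vector $e\in\mathbb R_{\ge0}^d$, with $|e|:=\sum_ke_k=\Omega^*(h^3)$, such that:*

1. *The vector $x=e/|e|$ satisfies $x^\top Cx\le\min_k(Cx)_k+O^*(h)$.*
2. *For every $r$, the expected profit of bidder $1$'s type exceeds that of the low type of relay $(1,r)$ by $hB_{1r}\sum_{k\ge r}e_k+O^*(h^2|e|)$.*

The proof is in the appendix.

*Proof of Theorem 2.* All parameters can be computed to accuracy $h^{30}$ in polynomial time, using bisection for $\ell$. Every type has probability $\Omega^*(1)$, by Lemma 1 in the appendix. For $\varepsilon\le h^{22}/2$, an $\varepsilon$-equilibrium of the rounded auction is therefore an $h^{22}$-equilibrium of the exact one.

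By part 2 of Theorem 3, the profits determine each $e_k$ to within $O^*(h|e|)$. Replacing negative estimates by zero and normalizing gives $x$ to within $O^*(h)$, which solves (3). All values are $1+O^*(h)$, hence within $n^{-c}$ of $1$ for large $K$. This proves both hardness claims.

For membership, take a grid on $[0,2]$ of step $\gamma=\varepsilon/2$. Consider the finite game in which each type chooses a grid bid $b$ and receives $v_\tau w_i(b-)-b$. In the auction, a grid bid earns at least this much. Any bid below $2$ earns at most $\gamma$ more than the next higher grid bid earns in the finite game, and other bids earn at most $0$. So a $\gamma$-equilibrium of the finite game is an $\varepsilon$-equilibrium of the auction. Nash's map for this game is computable in polynomial time and has a polynomially bounded Lipschitz constant. Finding an approximate fixed point of such a map, and hence an approximate equilibrium, is in PPAD (Etessami and Yannakakis, 2010). ∎

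### 5.3 Auctions without Failures

**Corollary 1.** *For all-pay auctions without failures, with independent private values in $[0,2]$ and at most three values per bidder, computing an $\varepsilon$-equilibrium is PPAD-complete, with $n$ part of the input and $1/\varepsilon$ in unary.*

*Proof.* Membership is proved as above. For hardness, replace failure by the value $0$. In an $\varepsilon$-equilibrium, each bidder has value $0$ and bids above $\sqrt\varepsilon$ with probability at most $\sqrt\varepsilon$. Now let these types fail instead. No remaining bid becomes less profitable. The best available profit rises by at most $(2n+1)\sqrt\varepsilon$, since any deviation could previously have been raised by just over $\sqrt\varepsilon$. We obtain an $O(n\sqrt\varepsilon)$-equilibrium of the auction with failures. ∎

## 6 Conclusion and Discussion

Independent failures leave the all-pay auction tractable when values are known, however much they differ. A second possible value changes this. Unless PPAD has polynomial-time algorithms, no formula that can be evaluated in time polynomial in the input size and $1/\varepsilon$ extends the profit formula of Lewenberg et al. to private values, even very close to a common value.

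The reduction uses many bidders and inverse-polynomial accuracy. It makes no claim about a fixed number of bidders or a fixed $\varepsilon$. It would also be useful to know which restrictions on the value distributions prevent the amplification we exploit, and whether the auctioneer's revenue is easier to predict than the bidders' profits.

## Appendix: Proof of Theorem 3

Lemma 1 describes the reference profile. Lemmas 2–5 confine every approximate equilibrium, without assuming anything about its supports. Lemmas 6 and 7 then compute the effect of the choosers on the relays, and of the relays on the choosers.

### The reference profile

Put $\mu=m^{-3}$, $I_k=[(1-\mu)\alpha_k,(1+\mu)\alpha_k]$ and $J_r=[\rho_r-\mu,\rho_r+\mu]$. Call $i$ *active* at $z$ if $G_i^0(z)>q_i$. By the choice of $\xi_k$, the affine function
$$F_k(z)=q_{D_k}y^0_{D_k}(z)-q_{i_k}z\quad\text{vanishes at }\sigma_k\text{ and has slope between }\Omega^*(1)\text{ and }2. \tag{5}$$
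Expanding in powers of $1/a$ also gives
$$\frac1a+2\omega\le\ln\frac a{a-1}\le\frac1{a-1}-2\omega\qquad(2\le a\le m). \tag{6}$$

**Lemma 1.**

(a) *All $\zeta_i$ are $\Theta(h^2)$, and $y_i^0(z)\ge z/2$ on $[\lambda_0,1]$. An ordinary bidder $i$ is active exactly above $\zeta_i$, and $D_k$ exactly above a point $\beta_k+O^*(h)$. The intervals $I_k,J_r$ are disjoint. Except for $\alpha_k\in I_k$, all entry points are at relative distance $\Omega^*(1)$ from each interval. Where $a$ bidders are active and $z<1$, each of them satisfies*
$$\frac{d\ln G_i^0}{d\ln z}=\frac{1+O^*(h)}{a-1}.$$

(b) *We have $W^0\le G_i^0y_i^0$, except for $i=D_k$ on $I_k$, where this holds up to a factor $1+O^*(h^2)$. On $[\lambda_0,\rho_k+\mu]\setminus I_k$,*
$$W^0\le(1-\Omega^*(1))\,q_{D_k}y^0_{D_k}.$$

*Proof.* (a) Summing the $\theta_i$ gives $\ln(1/\lambda_0)=\nu+O(1)$. Also $\ln(\zeta_{a+1}/\zeta_a)=(a-1)\omega$ for $2\le a<m$. These facts give the size and separation of the $\zeta_i$. They also give $\xi_k=O(h^2/m)$, and hence the bound on $y_i^0$.

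Below $1/4$, ordinary bidders have $y_i^0=c_iz$, so they enter at $\zeta_i$. On $[1/4,1]$, both $\ln(y_i^0/z)$ and its derivative are $O^*(h)$ for every bidder. There the equation for $\ell$ is (1), up to a factor $1+O^*(h)$. The product in (1) equals $\beta_k$ at $\ell=q_{D_k}$, which locates the choosers' entries. In particular, the two definitions of $G^0_{D_k}$ agree at $1/4$. Finally, differentiate $(W^0)^{a-1}=\prod_{\text{active}}y_i^0\big/\prod_{\text{inactive}}q_i$ to obtain the last formula.

(b) The first inequality holds by definition, except for choosers below $1/4$. The second follows from (a) on $[1/4,\rho_k+\mu]$. It remains to study $\Psi=q_{D_k}y^0_{D_k}-W^0$ on $[\lambda_0,1/4]$.

The numbers $\chi_a=1/(a-1)-\theta_a$ decrease for $2\le a\le m$. On $(\zeta_a,\zeta_{a+1})$ the slope of $W^0$ is $\ell a/(a-1)$, and by (6) its logarithm lies in $[\chi_{a+1}+\omega,\chi_a-\omega]$. The slope of $q_{D_k}y^0_{D_k}$ has logarithm $\chi_{i_k}+O(h^2)$. Thus $\Psi$ decreases on $[\lambda_0,\alpha_k]$ and increases on $[\alpha_k,\zeta_m]$, at rate $\Omega^*(1)$. Its minimum there is $F_k(\alpha_k)=O^*(h^4)$. This proves the claims up to $\zeta_m$.

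On $[\zeta_m,1/4]$, $\Psi$ is concave. It is $\Omega^*(z)$ at both endpoints, and hence throughout. ∎

### Approximate equilibria

Put $\delta=h^{10}$. For a given profile, let $L_\tau(b)=(u_\tau+b)/v_\tau$, and let $y_i$ be the minimum of these lines over the types of $i$. Their slopes lie in $[1/2,2]$, and $y_i\ge w_i\ge\prod_jq_j=\Omega(h^2)$ for $b\ge0$.

**Lemma 2.** *An $h^{22}$-equilibrium can be modified so that no relay bids more with its low value than with its high value, and*
$$w_i(b-)\ge L_\tau(b)-\delta\quad\text{for almost every bid }b\text{ of each type }\tau\text{ of }i. \tag{7}$$
*The new $u_\tau$ are within $O^*(h^{11})$ of the original expected profits.*

*Proof.* Reassign each relay's bids so that the high type takes the upper quantiles. This preserves every $G_i$. It does not reduce the relay's profit, since winning probability is nondecreasing in the bid.

For each bidder, bids earning less than $u_\tau-h^{11}$ have probability at most $h^{11}$. The other bids satisfy $v_\tau w_i(b-)-b\ge u_\tau-2h^{11}$, by the bound on winning probabilities in Section 3. Condition every type on those bids. Each $w_i$ changes uniformly by at most $nh^{11}$, which gives (7). The last claim follows because every type has probability $\Omega^*(1)$. ∎

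We work with the modified profile from now on. By upper semicontinuity, $w_i\ge L_\tau-\delta$ on the whole support of $\tau$. Call $i$ *tight* at $b$ if $w_i(b)\ge y_i(b)-5\delta$.

**Lemma 3.** (a) *Some bidder $i$ has $y_i(0)\le\prod_{j\ne i}q_j+\delta$.* (b) *If $b\ge2\delta$ and $w_i(b)<1$, some bidder other than $i$ is tight at $b$.*

*Proof.* Suppose $b_1$ lies in some bidder's support. Choose a bidder $j$ with an atom there if one exists, and otherwise any bidder with $b_1$ in its support. In both cases $w_j(b_1-)\ge y_j(b_1)-\delta$. Taking the lowest support point of all proves (a).

For (b), let $b_0=b-2\delta$ and $b_1=\sup\{x:w_i(x)=w_i(b_0)\}$. This point is finite and lies in the support of some $j\ne i$. Bidder $i$ has no mass in $(b,b_1]$, because there $w_i(x-)\le L_\tau(b_0)<L_\tau(x)-\delta$ for each of its types.

If $b_1\le b$, then $w_j(b)\ge y_j(b_1)-\delta\ge y_j(b)-5\delta$. If $b_1>b$, nobody has mass in $(b,b_1)$ and $i$ has no atom at $b_1$. The choice in the first paragraph can then be made with $j\ne i$, and $w_j(b)=w_j(b_1-)\ge y_j(b)-\delta$. ∎

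We now align the profile with the reference. Put
$$\lambda=\max_\tau(u_\tau-u_\tau^0),\qquad t_\tau=\lambda-u_\tau+u^0_\tau\ge0,\qquad T=\max_\tau t_\tau.$$
Some $t_\tau$ is zero, and $\lambda\ge\lambda_0$ because bidder $1$ can bid zero. From here on, all functions and supports are expressed in the coordinate $z=b+\lambda$. Then $L_\tau=L_\tau^0-t_\tau/v_\tau$, so $y_i^0-2T\le y_i\le y_i^0$. Lemmas 1(b) and 3(a) give
$$\lambda\le\lambda_0+4T+2\delta. \tag{8}$$

We use three facts repeatedly.

**(A)** For any set $A$ of bidders and $z\ge\lambda$,
$$W^{|A|-1}\prod_{j\notin A}G_j=\prod_{i\in A}w_i\le\prod_{i\in A}y_i.$$
Taking the active set of the reference profile shows that $W\le W^0$.

**(B)** If $z'$ is the last support point of $i$ at or below $z$, and it belongs to type $\tau$, then
$$G_i(z)=G_i(z')\le\frac{W(z')}{L_\tau(z')-\delta}.$$
If there is no such point, $G_i(z)=q_i$.

**(C)** Let $\lambda+2\delta\le z<1$ and $h^7\le\gamma\le h^{1/2}$. Suppose positive numbers $\hat G_j$ satisfy $G_j(z)\le(1+\gamma)\hat G_j$ for all $j$. If $i$ is tight at $z$ and
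$$\prod_{j\ne i}\hat G_j\le(1+\gamma)y_i(z), \tag{9}$$
then $G_j(z)=(1+O^*(\gamma))\hat G_j$ for every $j\ne i$. Indeed, these ratios $G_j(z)/\hat G_j$ are at most $1+\gamma$ and have product at least $1-O(\gamma)$. Since $w_i(z)\le y_i^0(z)<1$ for all $i$, Lemma 3 provides two tight bidders. So if (9) holds for every $i$, the conclusion holds for every $j$.

For a relay $i$, write $t_i$ and $t_i'$ for the $t$-values of its low and high types. Let $z_i^-$ be the top of the low type's support and $z_i^+\ge z_i^-$ the bottom of the high type's support. Then $G_i(z_i^-)\ge Q_i$, and $G_i(z)\le Q_i$ for $z<z_i^+$. Its low line minus its high line is at most $\delta$ at $z_i^-$ and at least $-\delta$ at $z_i^+$. Hence
$$\Delta_i(z_i^--\rho(i))-\delta\ \le\ c_it_i-(c_i-\Delta_i)t_i'\ \le\ \Delta_i(z_i^+-\rho(i))+\delta. \tag{10}$$

**Lemma 4.** *Every top type has $t_\tau=O^*(h^7)$.*

*Proof.* We first find one top type with $t_\tau=O^*(h^9)$. If no top type has $t_\tau=0$, then $t_i=0$ for some relay $i$. In that case
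$$W^0(z_i^-)\ge W(z_i^-)\ge Q_i\,(y_i^0(z_i^-)-\delta).$$
Lemma 1 gives $G_i^0(z_i^-)\ge Q_i-O(h^8)$, and so $z_i^-\ge\rho(i)-O^*(h^8)$. By (10), $t_i'=O^*(h^9)$.

Let $\tau$ be such a top type, of bidder $i$, and let $z^*$ be the top of its support. Then $G_i(z^*)=1$, so
$$W^0(z^*)\ge W(z^*)\ge L^0_\tau(z^*)-O^*(h^9).$$
On the other hand, $L^0_\tau(z)-W^0(z)\ge\Omega^*(h^2|1-z|)$ for all $z\ge\lambda_0$. This is immediate for $z\ge1$. For $z<1$ it follows from Lemma 1, which gives $1-W^0/y_i^0\ge\Omega^*(1-z)$ and $y_i^0=\Omega(h^2)$.

Thus $z^*$ and $W(z^*)$ are both $1+O^*(h^7)$. Every top type $\tau'$ has $L_{\tau'}(z^*)\ge W(z^*)$ and $L^0_{\tau'}(1)=1$, so $t_{\tau'}=O^*(h^7)$. ∎

In particular, all supports lie below $2$. By (10) and (8), $T$ and $\lambda$ are $O^*(h)$.

**Lemma 5.** *We have $T\le h^{5/2}$, and for every bidder $i$,*
$$G_i(z)\le G_i^0(z)+O^*(h^2)\qquad(1/5\le z\le1). \tag{11}$$

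*Proof.* We first prove (11) when the last support point $z'\le z$ belongs to a type with $t_\tau\le h^{5/2}$. For a chooser, use (B) with Lemmas 1(b) and 4. For an ordinary bidder, (B) gives
$$G_i(z)\le G_i^0(z')\bigl(1+O(h^{5/2}/z')\bigr).$$
This suffices if $z'\ge1/10$. Otherwise the right side is at most $G_i^0(1/10)(1+O(h^{1/2}))\le G_i^0(1/5)$, by Lemma 1(a). If there is no support point, (11) is trivial.

Suppose some relay has $t_i>h^{5/2}$, and let $\rho$ be the largest $\rho(i)$ among such relays. Then (11) holds for all bidders on $[\rho,1]$. Indeed, for such a relay, either $z\ge z_i^+$ and the previous paragraph applies, or $G_i(z)\le Q_i\le G_i^0(z)$.

Let $Y=\max_i\max_{z\in[\rho,1]}(y_i^0(z)-y_i(z))$, which is $O^*(h)$. Applying (C) with $\hat G=G^0$ gives $G_i\ge G_i^0-O^*(Y+h^2)$ on $[\rho,1)$. By Lemma 1(a), every relay therefore has
$$z_i^+\le\max(\rho,\rho(i))+O^*(Y+h^2).$$
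By (10), $c_it_i\le\Delta_i\max(\rho-\rho(i),0)+O^*(hY+h^3)$. For $z\ge\rho$, the relay's reference low line exceeds $y_i^0$ by at least $\Delta_i\max(\rho-\rho(i),0)$. Its actual low line is thus at least $y_i^0-O^*(hY+h^3)$ there.

Together with Lemma 4, this gives $Y=O^*(hY+h^3)$, so $Y=O^*(h^3)$. But the relay that defined $\rho$ has $Y\ge y_i^0(\rho)-y_i(\rho)\ge c_it_i>h^{5/2}$, a contradiction. ∎

### The encoded game

At a support point of $D_k$, Lemma 4 gives
$$W\ge q_{D_k}y^0_{D_k}-O^*(h^7). \tag{12}$$
By Lemma 1(b), the support of $D_k$ up to $\rho_k+\mu$ is therefore contained in $I_k$. Define $e_k\ge0$ by
$$G_{D_k}(z)=q_{D_k}\exp(e_k)\qquad(\max I_k\le z\le\rho_k+\mu).$$
By (11), $|e|=O^*(h^2)$. Put
$$E_r=\sum_{k\ge r}e_k,\qquad\eta=h^2|e|+h^7.$$

**Lemma 6.** *Every relay $i=(j,r)$ has $t_i=hB_{jr}E_r+O^*(\eta)$. In particular, $T=O^*(h|e|+h^7)=O^*(h^3)$.*

*Proof.* The active set $A$ on $J_r$ consists of all bidders except $D_r,\dots,D_d$. Put $a=|A|$. On $J_r$, define
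$$\hat W=W^0\exp\Bigl(-\frac{E_r}{a-1}\Bigr),\qquad \hat G_i=\frac{\hat W}{y_i^0}\ \ (i\in A),\qquad\hat G_{D_k}=q_{D_k}\exp(e_k)\ \ (k\ge r).$$
Then $\prod_i\hat G_i=\hat W$, and (A) gives $W\le\hat W$ on $J_r$.

Let $|z-\rho_r|\le\mu/2$ and $i\in A$. If $i$ has a support point in $[\rho_r-\mu,z]$, then (B) and the monotonicity of $\hat G_i$ give $G_i(z)\le(1+O(T+\delta))\hat G_i(z)$. Otherwise (11) and Lemma 1(a) give
$$G_i(z)\le G_i^0(\rho_r-\mu)+O^*(h^2)\le\hat G_i(z).$$
Outside $A$ we have $G_i=\hat G_i$. Also $\hat W/\hat G_i\le y_i^0\le(1+O(T))y_i$ for all $i$. By (C), $G_i(z)=(1+O^*(T+h^7))\hat G_i(z)$ for all $i$.

For the relay $i=(j,r)$, this says
$$\ln\frac{G_i(z)}{Q_i}=\frac{(1+O^*(h))\ln(z/\rho_r)-E_r}{a-1}+O^*(T+h^7).$$
If $G_i(z)<Q_i$ then $z<z_i^-$, and if $G_i(z)>Q_i$ then $z\ge z_i^+$. So both $z_i^\pm$ equal $\rho_r(1+E_r)+O^*(h|e|+T+h^7)$. By (10) and Lemma 4,
$$t_i=hB_{jr}E_r+O^*(\eta+hT).$$
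Taking the maximum over types gives $T=O^*(h|e|+h^7)$, so the term $hT$ is $O^*(\eta)$. ∎

**Lemma 7.** *Let $S_k$ be the sum of $t_i$ over the relays $i=(j,r)$ with $j\ge k$. Then*
$$S_k\ge(d+1-k)h^4-O^*(\eta),$$
*with equality up to $O^*(\eta)$ if $e_k>0$.*

*Proof.* Put $a=i_k$ and $A=\{1,\dots,a\}$. The relays in $A$ are exactly those counted in $S_k$. Let $\hat y_i(z)=c_i(z-t_i)$ for these relays, and $\hat y_i(z)=z$ for the rest of $A$. By Lemma 4, $\hat y_i-O^*(h^7)\le y_i\le\hat y_i$ on $[\lambda,1/4]$. On this interval define
$$\psi(z)=\ln\frac z{\alpha_k}+\sum_{\text{relays }i\in A}\ln\Bigl(1-\frac{t_i}z\Bigr).$$
By Lemma 6, $z\psi'(z)=1+O^*(h)$, and the unique zero of $\psi$ is
$$\hat z=\alpha_k+S_k+O^*(T^2/h^2)=\alpha_k+S_k+O^*(\eta).$$
We must show that $\hat z\ge\sigma_k-O^*(\eta)$, and that $\hat z\le\sigma_k+O^*(\eta)$ if $e_k>0$.

Apply (A) to $A$ and to $A\setminus\{a\}$, using $G_j\ge q_j$, and evaluate the constants from $W^0(\alpha_k)=q_a\alpha_k$. Both $(W/(q_az))^{a-1}$ and $(W/(q_az))^{a-2}$ are then at most $\exp\psi$. Hence
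$$W(z)\le\hat W(z):=\begin{cases}q_az\exp\bigl(\psi(z)/(a-2)\bigr),&z\le\hat z,\\ q_az\exp\bigl(\psi(z)/(a-1)\bigr),&z\ge\hat z.\end{cases}$$
For $i\in A$, the ratio $\hat W/\hat y_i$ is increasing, since its logarithmic derivative with respect to $\ln z$ is at least $1/m-O^*(h)$.

*Upper bound.* On $I_k$, the slope of $\hat W$ is $q_a\frac{a-1}{a-2}(1+o(\omega))$ to the left of $\hat z$, and $q_a\frac a{a-1}(1+o(\omega))$ to its right. The slope of $q_{D_k}y^0_{D_k}$ is $q_a\exp(\frac1{a-1})(1+o(\omega))$. By (6), the difference $q_{D_k}y^0_{D_k}-\hat W$ is minimized over $I_k$ at $\hat z$, where it equals $F_k(\hat z)$. If $e_k>0$, then $D_k$ has a support point in $I_k$, and (12) gives $F_k(\hat z)\le O^*(h^7)$. By (5), $\hat z\le\sigma_k+O^*(h^7)$.

*Lower bound.* Put $\gamma=\eta/h^2=|e|+h^5$ and $z=\hat z(1+\kappa\gamma)$, where $\kappa$ is a fixed power of $d$ chosen below. Then $z=\alpha_k(1+O^*(h))$ lies in $I_k$, and $z\ge\lambda+2\delta$ by (8). Set $\hat G_i=\hat W(z)/\hat y_i(z)\ge q_i$ for $i\in A$, and $\hat G_i=q_i$ otherwise. The product of these numbers is $\hat W(z)$.

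Every bidder satisfies $G_i(z)\le(1+O^*(\gamma))\hat G_i$, with a bound independent of $\kappa$:

- For $i\in A$, this follows from (B) and the monotonicity of $\hat W/\hat y_i$.
- An ordinary bidder outside $A$ has no support point up to $z$, because there $W\le W^0\le(1-\Omega^*(1))q_iy_i$, by Lemmas 1(a) and 6.
- A chooser satisfies $G_{D_l}(z)\le q_{D_l}\exp(e_l)$.

Condition (9) holds, with $O^*(\gamma)$ in place of $\gamma$, for every $i\ne D_k$. For $i\in A$ its left side is $\hat y_i(z)$. For the other bidders, use $\hat W(z)=(1+O^*(h))W^0(z)$ and the $\Omega^*(1)$ slack in Lemma 1.

By Lemma 3, some $i\ne D_k$ is tight at $z$. If $i\ne a$, then (C) gives
$$G_a(z)\ge(1-O^*(\gamma))\hat G_a\ge q_a\,(1-O^*(\gamma))\Bigl(1+\frac{\kappa\gamma}{2m}\Bigr)>q_a$$
for a sufficiently large $\kappa$, so the marker $a$ has a support point at or below $z$. Whether or not $i=a$, the marker is therefore tight at some $z'\le z$. At that point,
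$$q_az'-O^*(h^7)\le W(z')\le q_{D_k}\exp(e_k)\,y^0_{D_k}(z').$$
Since $z'=O(h^2)$, we get $F_k(z')\ge-O^*(\eta)$. By (5), $z\ge z'\ge\sigma_k-O^*(\eta)$. Finally, $\hat z=z-O^*(\eta)$. ∎

*Proof of Theorem 3.* By Lemma 6 and (4),
$$S_k=h\sum_lM_{kl}e_l+O^*(\eta)=h(d+1-k)\Bigl((Ce)_k+3d\sum_lle_l\Bigr)+O^*(\eta).$$
Lemma 7 therefore gives
$$(Ce)_k+3d\sum_lle_l\ \ge\ h^3-O^*(h|e|+h^6)$$
for every $k$, with equality up to the same error when $e_k>0$. The left side is $O^*(|e|)$, so $|e|=\Omega^*(h^3)$ and the error is $O^*(h|e|)$.

Divide by $|e|$. The term $3d\sum_lle_l$ does not depend on $k$, so every $k$ with $x_k>0$ satisfies $(Cx)_k\le\min_l(Cx)_l+O^*(h)$. This proves part 1.

By Lemma 4, the type of bidder $1$ has $u_\tau=\lambda+O^*(h^7)$. The low type of relay $i=(1,r)$ has $u_\tau=\lambda-t_i$. Part 2 now follows from Lemmas 2 and 6. ∎
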